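# A Dimension-Free Local S-Lemma and Computable Representations for One Quadratic Constraint with Linear Constraints of Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract** The S-lemma fails when a second quadratic constraint is present. We prove a replacement in which one constraint is arbitrary and the other is an ellipsoid. If a quadratic function is nonnegative on the feasible set obtained by dilating the ellipsoid by an absolute constant, then, after an arbitrarily small perturbation, it has a certificate of degree four on the original set. The arbitrary constraint is not relaxed, and it and the objective receive affine multipliers. We derive three semidefinite formulations.

- For two ellipsoids, a relaxation of polynomial size is exact up to a constant dilation of one of them.
- For one quadratic inequality of any signature and linear inequalities of fixed rank, the optimal value is obtained within $\epsilon$ by a formulation of size polynomial in the input length and $\log(1/\epsilon)$.
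- For one second-order cone constraint and linear inequalities of fixed rank, a formulation of polynomial size gives the optimal value exactly.

The last two statements assume rational data and an attained optimum. Their feasible regions depend on the objective only through a bound on its encoding length.

**Keywords** S-lemma · Semidefinite program · Nonconvex quadratically constrained quadratic program · Second-order cone

## 1 Introduction

We study quadratically constrained quadratic programming (QCQP) problems

$$\inf\{f(x)\mid x\in\mathcal F\},\qquad f(x)=X^TMX,\quad X=(1,x)\in\mathbb R^{n+1}. \tag{1}$$

Let $\mathcal D_{\mathcal F}$ be the cone of symmetric matrices $M$ for which $f\ge0$ on $\mathcal F$. Its dual $\mathcal D^*_{\mathcal F}$ is the closed convex cone generated by the matrices $XX^T$ with $x\in\mathcal F$. By Sturm and Zhang [23], problem (1) has the same value as

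$$\inf\{M\bullet Y\mid Y_{11}=1,\ Y\in\mathcal R\} \tag{2}$$

with $\mathcal R=\mathcal D^*_{\mathcal F}$. A computable representation replaces this cone by one described by semidefinite constraints of polynomial size.

For a single quadratic inequality, the S-lemma gives such a description [22]. With additional linear constraints, descriptions are known for a ball with one cut [23], with two parallel cuts [9, 24], and with cuts that do not meet inside the ball [11]. Jin, Tian, Deng, Fang and Xing [16] treated a second-order cone constraint with bounds on its right-hand side. They singled out two ellipsoids, and several second-order cones, as open cases. For indefinite constraints there are exact results in the plane, such as [25]. Other exactness results restrict the objective [15]. The relaxations for two ellipsoids in [1, 9, 10] are not guaranteed to be exact.

Individual instances with few constraints can be solved in polynomial time by enumerative or algebraic methods [2, 5, 6, 13]. Those methods do not produce a semidefinite formulation that serves many objectives. Crossing linear constraints are a real obstacle to such a formulation: already for $\mathcal F=\mathbb R^4_+$, the cone $\mathcal D_{\mathcal F}$ has no semidefinite description of any size [7].

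Our main result, Theorem 1, is a local S-lemma with no dependence on the dimension. We apply it to the following nonempty domains. The functions $a_i$ are affine, and their linear parts span a space of fixed dimension $r$. Their number and position are otherwise arbitrary.

- $\mathcal F=\{x\mid g(x)\ge0,\ \|Wx\|\le1\}$, with $g$ concave quadratic. A relaxation of polynomial size has a value between the infimum over $\mathcal F$ and the infimum over $\{g\ge0,\ \|Wx\|\le\Gamma\}$, where $\Gamma$ is an absolute constant (Corollary 2).
- $\mathcal F=\{x\mid g(x)\ge0,\ a_1(x)\ge0,\dots,a_m(x)\ge0\}$, with $g$ any quadratic function. For rational data and an attained optimum, the error is exponentially small in a parameter on which the size depends polynomially (Theorem 2).
- $\mathcal F=\{x\mid \|y(x)\|\le t(x),\ a_1(x)\ge0,\dots,a_m(x)\ge0\}$, with $y,t$ affine and all data rational. One cone of polynomial size is exact for all objectives of a given encoding length whose infimum is attained (Theorem 3).

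The closest relative of Theorem 1 is the approximate S-lemma of [4, 21], which dilates all the constraints. Here one possibly nonconvex constraint stays exact. This permits us to cover a polyhedron by small ellipsoids without subdividing along the quadric.

Several ingredients are classical. We use moment relaxations [17] and a dyadic covering in the spirit of Macbeath regions [19]. We also use the fact that the Hessian of the Lagrangian at a local minimizer has at most one negative eigenvalue (compare [20]), and a discretization device from interpolation theory [14].

Section 2 contains the notation and the auxiliary lemmas. Section 3 proves the local S-lemma and the three formulations. Section 4 discusses their limits.

## 2 Notation and Preliminary Results

Throughout, $\Gamma=10^6$. The quadratic part of a quadratic function $f$ is denoted by $f_\infty$. The symmetric bilinear form of a quadratic form $q$ is written $q(\cdot,\cdot)$. The norm of a matrix is its operator norm, and distances between matrices are Frobenius distances.

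### 2.1 Cells and Their Moment Cones

Let $W\in\mathbb R^{k\times n}$, and put

$$w=Wx,\qquad p=1-\|w\|^2,\qquad E_\rho=\{x\mid \|Wx\|\le\rho\}.$$

The ellipsoid $E_\rho$ may be an unbounded cylinder, and $k=0$ is allowed. Let $P_d$ be the space of polynomials in $w$ of degree at most $d$. Let $U_d$ be the span of the products of $P_d$ with affine functions of $x$. Write $\Sigma(U)$ for the sums of squares of elements of $U$. With $P_{-1}=U_{-1}=\{0\}$, define

$$\mathcal T_d=\Sigma(P_d)+p\,\Sigma(P_{d-1}),\qquad \mathcal Q_d=\Sigma(U_d)+p\,\Sigma(U_{d-1}).$$

These cones increase with $d$, and $\mathcal Q_0$ consists of the globally nonnegative quadratic functions.

**Lemma 1** *We have $\mathcal T_i\mathcal T_j\subseteq\mathcal T_{i+j}$ and $\mathcal T_i\mathcal Q_j\subseteq\mathcal Q_{i+j}$. If $\ell\in P_1$ is nonnegative on $E_1$, then $\ell\in\mathcal T_1$ and $\ell p\in\mathcal Q_1$.*

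*Proof* The inclusions follow by expanding, since $p\in P_2$. Write $\ell=\alpha+\beta u^Tw$ with $\alpha\ge\beta\ge0$ and $\|u\|=1$; the case of a constant is trivial. Then

$$\ell=\alpha-\beta+\tfrac\beta2\big(\|w+u\|^2+p\big)\in\mathcal T_1.$$

Multiplying by $p$, and using $P_1\subseteq U_0$ and $p\in U_1$, gives $\ell p\in\mathcal Q_1$. □

A *cell* $\mathcal C=(\mathcal A,w,g)$ consists of a proper affine subspace $\mathcal A\subset\mathbb R^{n+1}$, an affine map $w:\mathcal A\to\mathbb R^k$ that has a zero, and a quadratic function $g$ on $\mathcal A$. We use the notation above in coordinates on $\mathcal A$ centered at a zero of $w$. With $X$ the variable point of $\mathcal A$, define

$$\mathcal R_d(\mathcal C)=\{\Lambda(XX^T)\mid \Lambda \text{ is a linear functional that is nonnegative on } \mathcal Q_d+g\mathcal T_d\}. \tag{3}$$

Here $\Lambda$ is defined on the span of $U_dU_d$ and acts entrywise. This cone is described by four linear matrix inequalities, each of order at most $(n+1)\binom{k+d}{k}$. Taking $\Lambda$ to be a point evaluation shows that

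$$XX^T\in\mathcal R_d(\mathcal C)\quad\text{if } X\in\mathcal A,\ g(X)\ge0,\ \|w(X)\|\le1. \tag{4}$$

For an integer $N\ge1$, put $I_N=\{0\}\cup[2^{-N},2^N]$.

**Lemma 2** *Let $a_1,\dots,a_m$ be affine functions on an affine space, whose linear parts have rank $r\ge1$. One can list at most $(8\Gamma mr^2N)^r$ pairs $(\mathcal A,w)$, where $\mathcal A$ is an affine subspace and $w:\mathcal A\to\mathbb R^k$ is affine and onto, $k\le r$, with these properties:*

1. *On $\mathcal A$, every $a_i$ is an affine function of $w$, and $a_i\ge0$ wherever $\|w\|\le\Gamma$.*
2. *Every $x$ with all $a_i(x)\in I_N$ satisfies $x\in\mathcal A$ and $\|w(x)\|\le1$ for some pair in the list.*

*For rational data and fixed $r$, the list is computable in time polynomial in $N$ and the input length.*

*Proof* Put $D=2\Gamma r^2$, and consider the grid of numbers $2^j(1+i/D)$ with integers $|j|\le N$ and $0\le i<D$. Choose $r$ indices with independent linear parts and split them into two sets $J_0$ and $J_1$. Choose a grid value $c_j$ for each $j\in J_1$. Set

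$$\mathcal A=\{a_j=0,\ j\in J_0\},\qquad w_j=2\Gamma r\,(a_j/c_j-1),\quad j\in J_1.$$

There are at most $\binom mr(1+(2N+1)D)^r\le(8\Gamma mr^2N)^r$ choices. On $\mathcal A$ we have $a_i=\alpha_i+b_i^Tw$. Keep the pair if $\alpha_i\ge\Gamma\|b_i\|$ for every $i$. This gives property 1.

Let $x$ be as in property 2. Choose $J_0$ among the constraints active at $x$, so that it gives a basis of the span of their linear parts. Complete it by a set $J_1$ of inactive constraints. Choose $J_1$ to maximize the volume spanned by the vectors $\nabla a_j$, $j\in J_0$, and $\nabla a_j/a_j(x)$, $j\in J_1$.

The active constraints vanish on $\mathcal A$. For each inactive $i$ and each $x'\in\mathcal A$, Cramer's rule gives

$$\frac{|a_i(x')-a_i(x)|}{a_i(x)}\le\sum_{j\in J_1}\frac{|a_j(x')-a_j(x)|}{a_j(x)}.$$

Choose $c_j\le a_j(x)\le c_j(1+1/D)$. Then $\|w(x)\|\le1$. If $\|w(x')\|\le\Gamma$, each term on the right is at most $1/(2r)+1/D\le1/r$. Hence $a_i(x')\ge0$, and the pair is kept. □

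If $r=0$ and all the constants $a_i$ are nonnegative, the whole space with $k=0$ serves the same purpose.

### 2.2 Some Auxiliary Results

The next two lemmas are the core of the local S-lemma. The first constructs the multipliers.

**Lemma 3** *Let $z\ne0$ be a linear form, and let $Q,q$ be quadratic forms on $\mathbb R^n$. Suppose that $Q$ is positive definite on $\ker z$ but is not positive semidefinite. Suppose also that, for some $\varepsilon>0$,*

$$|q(v)|\le\varepsilon\|Wv\|,\qquad -Q(v)<2\varepsilon\|Wv\| \tag{5}$$

*for all $v\in\mathcal E=\{v\mid z(v)=1,\ Q(v)\le0\}$.*

*Then there are a positive definite form $H$ and linear forms $\varphi(\xi)=u^TW\xi\not\equiv0$ and $\nu(\xi)=u'^TW\xi$, with $\|u\|\le2\varepsilon$ and $\|u'\|\le3\varepsilon$, such that*

$$Q=H-2z\varphi,\qquad |\varphi|\,|q+z\nu|\le28\varepsilon\|W\xi\|\,H\quad\text{for all }\xi. \tag{6}$$

*If $q$ is positive semidefinite, one may take $\nu=0$.*

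*Proof* The set $\mathcal E$ is compact and contains a point where $Q<0$. By (5), $Wv\neq0$ on $\mathcal E$. Let $v_0$ maximize $-Q(v)/\|Wv\|^2$ over $\mathcal E$. Put

$$\theta=-Q(v_0)>0,\qquad \omega=\|Wv_0\|,\qquad \kappa=\theta/\omega^2.$$

By homogeneity, $Q(\xi)+\kappa\|W\xi\|^2\ge0$ for all $\xi$, with equality at $v_0$. Therefore

$$\varphi(\xi):=-Q(v_0,\xi)=\kappa(Wv_0)^TW\xi,\qquad |\varphi(\xi)|\le\frac\theta\omega\|W\xi\|. \tag{7}$$

By (5), $\theta/\omega<2\varepsilon$, as required for $u=\kappa Wv_0$.

Write $\xi=zv_0+y$, where $z=z(\xi)$ and $y\in\ker z$. Then $\varphi(\xi)=\theta z+\varphi(y)$, and

$$H:=Q+2z\varphi=\theta z^2+Q(y)$$

is positive definite.

We next bound $q$ along chords of $\mathcal E$. For $y\ne0$, let

$$s=\frac{|\varphi(y)|+\sqrt{\varphi(y)^2+\theta Q(y)}}{Q(y)}.$$

Then

$$\frac1s\le\sqrt{Q(y)/\theta},\qquad \frac{|\varphi(y)|}{s}\le\frac{Q(y)}2. \tag{8}$$

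For $y=0$ we read $1/s$ as $0$. For one choice of sign, the points $v_0\pm\tau y$ with $0\le\tau\le s$ lie in $\mathcal E$. On them, $|q|\le\varepsilon(\omega+\tau\|Wy\|)$. Quadratic interpolation at $\tau=0,s/2,s$, followed by (8), gives

$$|q(y)|\le\frac{8\varepsilon\omega}{\theta}Q(y)+\frac{4\varepsilon\|Wy\|}{s},\qquad
|2q(v_0,y)|\le8\varepsilon\omega\sqrt{Q(y)/\theta}+3\varepsilon\|Wy\|. \tag{9}$$

The second inequality bounds a linear form by a sum of two seminorms. By the Hahn–Banach theorem, the form splits as

$$2q(v_0,y)=\psi(y)-u'^TWy,\qquad |\psi(y)|\le8\varepsilon\omega\sqrt{Q(y)/\theta},\quad \|u'\|\le3\varepsilon.$$

Define $\nu(\xi)=u'^TW\xi$. Then

$$q(\xi)+z\nu(\xi)=z^2\big(q(v_0)+\nu(v_0)\big)+z\psi(y)+q(y).$$

Since $|q(v_0)+\nu(v_0)|\le4\varepsilon\omega$ and $2|z|\sqrt{\theta Q(y)}\le H$, we obtain

$$|q+z\nu|\le\frac{16\varepsilon\omega}{\theta}H+\frac{8\varepsilon\|Wy\|}{s}. \tag{10}$$

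If $q$ is positive semidefinite, then $q(\xi)\le2z^2q(v_0)+2q(y)$, and (10) holds with $\nu=0$.

Multiply (10) by $|\varphi(\xi)|$. By (7), the first term contributes at most $16\varepsilon\|W\xi\|H$. For the second term, use $\|Wy\|\le\|W\xi\|+\omega|z|$. By (7) and (8),

$$\frac{|\varphi(\xi)|}{s}\le|z|\sqrt{\theta Q(y)}+\frac{Q(y)}2\le H,$$

$$\frac{\omega|z||\varphi(\xi)|}{s}\le\|W\xi\|\,|z|\sqrt{\theta Q(y)}\le\frac12\|W\xi\|H.$$

The second term therefore contributes at most $12\varepsilon\|W\xi\|H$. This proves (6). □

The second lemma converts the inequality in (6) into a sum of squares, with a loss independent of the dimension. Write $F_1\preceq F_2$ if $F_2-F_1$ is a sum of squares of forms that are bilinear in $(W\xi,\xi)$.

**Lemma 4** *Let $H$ be a positive definite form, $q$ a quadratic form, and $\varphi\neq0$ a linear form vanishing on $\ker W$. Suppose that $\eta>0$ and*

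$$|\varphi(\xi)q(\xi)|\le\eta\|W\xi\|H(\xi)\quad\text{for all }\xi.$$

*Then there is a vector $G(\xi)$, bilinear in $(W\xi,\xi)$, such that*

$$\varphi q=H(\xi,G),\qquad H(G)\preceq(6000\eta)^2\|W\xi\|^2H(\xi).$$

*Proof* We may assume that $H(\xi)=\|\xi\|^2$ and $\eta=1$. Put $S=(W^TW)^{1/2}$, and write $\varphi(\xi)=c^T\xi$ with $c$ in the range of $S$. Define

$$A(s)=\|(S^2+s^2I)^{-1/2}c\|,\qquad B(s)=sA(s).$$

Both functions extend continuously to $s=0$. The function $A$ decreases to $0$, while $B$ increases from $0$ to $\|c\|$.

*Step 1: a bound at each scale.* For $s>0$, put $|\xi|_s^2=\|\xi\|^2+\|S\xi\|^2/s^2$. Then $|\varphi q|\le s|\xi|_s^3$. There is a vector $e$ with $|e|_s=1$ and $\varphi(e)=B(s)$.

If $|\xi|_s=1$ and $\varphi(\xi)\ge0$, it follows that $|q(\xi+ie)|\le(1+i)^3/(iA(s))$ for $i=1,2,3$. Moreover,

$$q(\xi)=3q(\xi+e)-3q(\xi+2e)+q(\xi+3e).$$

Hence $|q(\xi)|\le86/A(s)$. Since $|\cdot|_s$ is a Euclidean norm,

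$$|q(\xi,\xi')|\le\frac{86}{A(s)}|\xi|_s|\xi'|_s\quad\text{for all }\xi,\xi'. \tag{11}$$

*Step 2: selecting scales.* Put $s_0=0$. Let $s_{j+1}$ be the least $s>s_j$ with $A(s)\le A(s_j)/2$ and $B(s)\ge2B(s_j)$. Since $B$ is bounded, the process stops at some $s_J$ with $J\ge1$. Write $A_j=A(s_j)$ and $B_j=B(s_j)$. Set $s_{J+1}=\infty$, $A_{J+1}=0$ and $B_{J+1}=\|c\|$.

We have $A_0=2A_1$. For every $j\le J$, minimality or the stopping rule gives

$$A_j\le2A_{j+1}\quad\text{or}\quad B_{j+1}\le2B_j. \tag{12}$$

Let $\Pi_j$ be the spectral projection of $S$ for $[s_j,s_{j+1})$. Put $\xi_j=\Pi_j\xi$ and $\xi_{<j}=\sum_{i<j}\xi_i$. Decompose $\varphi=\sum\varphi_i$ and $q=\sum q_j$, where

$$\varphi_i=c^T\xi_i,\qquad q_j=q(\xi_j,\xi_j+2\xi_{<j}).$$

The definitions of $A$ and $B$ give

$$\varphi_i=u_i^TS\xi_i\ \text{ with }\ \|u_i\|\le\sqrt2A_i,\qquad \|\Pi_ic\|\le\sqrt2B_{i+1}. \tag{13}$$

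*Step 3: two factorizations of $q_j$.* We claim that there are matrices $K_j$ and $K'_j$ such that

$$q_j=\xi_j^TK_j\xi,\quad\|K_j\|\le344/A_{j+1}\qquad(j<J), \tag{14}$$

$$q_j=(S\xi_j)^TK_j'\xi,\quad\|K'_j\|\le516/B_j\qquad(j\ge1). \tag{15}$$

Formula (14) follows from (11) with $s=s_{j+1}$. For (15), apply (11) first with $s=s_j$, and then with $s=\|S\xi_j\|/\|\xi_j\|\ge s_j$. This gives

$$|2q(\xi_j,\xi_{<j})|\le\frac{344}{B_j}\|S\xi_j\|\|\xi_{<j}\|,\qquad |q(\xi_j)|\le\frac{172}{B_j}\|S\xi_j\|\|\xi_j\|.$$

The first inequality factors the cross term as required.

For the diagonal term, let $T$ be the matrix of $B_jq/172$ on the range of $\Pi_j$. On this space, $\tau^2I-2\tau T+S^2$ is positive semidefinite for every real $\tau$. We use the matrix Fejér–Riesz theorem [12]: a real symmetric matrix polynomial in one variable that is positive semidefinite on $\mathbb R$ equals $R(\tau)^TR(\tau)$ for a real, possibly rectangular, matrix polynomial $R$.

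Here $R=\tau R_1-R_0$, with $R_1^TR_1=I$ and $R_0^TR_0=S^2$. Thus $R_0=VS$ for an isometry $V$, and $\xi_j^TT\xi_j=(S\xi_j)^TV^TR_1\xi_j$. Since $\|V^TR_1\|\le1$, this proves (15).

*Step 4: summation.* Consider a product $\varphi_iq_j$. If $i>j$, or if $i=j$ and $A_j\le2A_{j+1}$, set

$$G_{ij}=(u_i^TS\xi_i)\,\Pi_jK_j\xi.$$

In all other cases, set

$$G_{ij}=\big((S\xi_j)^TK_j'\xi\big)\,\Pi_ic.$$

Let $a=\min(i,j)$ and $b=\max(i,j)$. Then $\varphi_iq_j=\xi^TG_{ij}$, and $G_{ij}$ lies in the range of $\Pi_a$.

In the first case, $A_i/A_{j+1}\le2\cdot2^{a-b}$. In the second case, $B_{i+1}/B_j\le2\cdot2^{a-b}$, using (12) when $i=j$. Formulas (13)–(15) and Lagrange's identity now give

$$\|G_{ij}\|^2\preceq1500^2\,4^{a-b}\|S\xi_b\|^2\|\xi\|^2.$$

For fixed $a$, the weights $2^{a-b}$ of the pairs $(i,j)$ sum to at most $4$. The same holds for fixed $b$.

Put $G=\sum G_{ij}$. The ranges of the $\Pi_a$ are orthogonal. Within each, apply the weighted Cauchy–Schwarz inequality, whose remainder is a sum of squares. We obtain

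$$\|G\|^2\preceq4\sum_{i,j}2^{b-a}\|G_{ij}\|^2\preceq16\cdot1500^2\|S\xi\|^2\|\xi\|^2.\qquad\square$$

The last lemma bounds the arithmetic size of an optimal solution. Let $L$ bound the dense binary encoding length of the data. Call a family of real algebraic numbers *small* if it lies in one number field whose degree is bounded by a universal polynomial in $L$, and its logarithmic heights satisfy such a bound as well.

We use two consequences of the standard height inequalities [8, Chapter 1].

- Smallness is preserved by a bounded number of rounds of the following operations: arithmetic, taking determinants of polynomial order, and adjoining a root of a nonzero polynomial of polynomial degree with small coefficients.
- A nonzero small number has absolute value between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$.

**Lemma 5** *Let $f,g$ be rational quadratic functions, and let $a_1,\dots,a_m$ be rational affine functions. If $f$ attains its infimum over $\{g\ge0,\ a_1\ge0,\dots,a_m\ge0\}$, then it does so at a point with small coordinates.*

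*Proof* Choose an optimal $x^*$ with as many active constraints as possible, counting $g$. Let $\mathcal A$ be the affine space defined by its active linear constraints. We use the following observation.

(O) Let $Z\subseteq\mathcal A$ be path connected, with $x^*\in Z$ and $f$ constant on $Z$. If $g(x^*)=0$, assume also that $g=0$ on $Z$. Then all points of $Z$ are optimal, with the same active constraints as $x^*$.

Indeed, the first point of a path at which another constraint becomes active would contradict maximality.

*Case (i): $g(x^*)>0$.* Apply (O) to the critical set of $f|_{\mathcal A}$. This is a rational affine space, and it contains a small point.

*Case (ii): $g(x^*)=0$, and $x^*$ is critical for $g|_{\mathcal A}$.* Then $g$ vanishes on the critical set $\mathcal A'$ of $g|_{\mathcal A}$. The point $x^*$ is a local minimizer of $f|_{\mathcal A'}$. Apply (O) to the critical set of $f|_{\mathcal A'}$.

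*Case (iii): $g(x^*)=0$, and $x^*$ is not critical for $g|_{\mathcal A}$.* In small rational coordinates on $\mathcal A$, write the critical set of $f-\lambda g$ as

$$Z_\lambda=\{u\mid A(\lambda)u=b(\lambda)\},$$

where $A$ and $b$ are affine in $\lambda$. There is a multiplier $\lambda^*$ with $x^*\in Z_{\lambda^*}$. We first arrange that $\lambda^*$ is small.

Let $\Delta(\lambda)$ be a minor of $A(\lambda)$ of the largest order that is not identically zero; take $\Delta=1$ if $A\equiv0$. If $\Delta(\lambda^*)=0$, then $\lambda^*$ is small.

Otherwise, solve the equations belonging to this minor by Cramer's rule. Let $u^0(\lambda)$ be the solution whose free coordinates are zero. Let $u(\lambda)$ be the solution whose free coordinates are those of $x^*$. Where $\Delta\ne0$, the set $Z_\lambda$ is nonempty exactly when it contains $u^0(\lambda)$, and then it also contains $u(\lambda)$. Thus $\lambda^*$ is a zero of the rational function $Au^0-b$. It is small unless that function vanishes identically.

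In the remaining situation, let $\psi(\lambda)$ be the constant value of $f-\lambda g$ on $Z_\lambda$. Evaluation at $u^0$ shows that $\psi$ is a rational function of polynomial degree with small coefficients. Differentiation along $u$ gives $\psi'(\lambda)=-g(u(\lambda))$. Hence $\psi'(\lambda^*)=0$, and $\lambda^*$ is small unless $\psi'\equiv0$.

If $\psi'\equiv0$, apply (O) to the curve $u(\lambda)$ over the interval of $\{\Delta\ne0\}$ that contains $\lambda^*$. This interval contains a small number, so we may replace $\lambda^*$ and $x^*$ accordingly.

Now $f$ is constant on the quadric $Z_{\lambda^*}\cap\{g=0\}$. By (O), it suffices to find a small point in each of its path components. Completing squares, with coefficients given by ratios of minors, produces small affine coordinates in which its equation is

$$\sum_{i\ge1}d_is_i^2+es_0=c,\qquad c\ge0.$$

If $e\ne0$, the quadric is a connected graph and contains the point $(c/e,0,\dots,0)$. If $e=c=0$, it is a cone containing the origin.

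If $e=0<c$, start from any point of the quadric. Shrink $s_0$ and the coordinates with $d_i\le0$ to zero, while rescaling the others. Then move on the resulting ellipsoid to a coordinate axis. The endpoint has the single nonzero coordinate $\pm\sqrt{c/d_i}$, which is small. □

## 3 QCQP with One Exact Quadratic Constraint

We begin with the local S-lemma, in the notation of Section 2.1.

**Theorem 1** *Let $f,g$ be quadratic functions on $\mathbb R^n$, and let $W\in\mathbb R^{k\times n}$. Assume:*

*(H1) $f(x)\ge0$ whenever $g(x)\ge0$ and $\|Wx\|\le\Gamma$.*

*(H2) $f_\infty(y)\ge0$ whenever $g_\infty(y)\ge0$ and $Wy=0$.*

*Then for every $\delta>0$ there are affine functions $\ell,\lambda$ of $Wx$, with $\frac12\le\ell\le1$ and $\lambda\ge0$ on $E_1$, such that*

$$\ell\,\big(f+\delta(1+\|x\|^2)\big)=\sigma_0+\sigma_1\,(1-\|Wx\|^2)+\lambda g, \tag{16}$$

*where $\sigma_0\in\Sigma(U_1)$ and $\sigma_1\in\Sigma(U_0)$. If $g$ is concave, one may take $\ell=1$.*

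*Moreover, (H2) follows from (H1) if $E_\Gamma$ contains a point with $g\ge0$.*

*Proof* For the last assertion, let $\bar x$ be such a point, and let $y$ be as in (H2). Then $g(\bar x+\tau y)\ge0$ for all large $|\tau|$ of at least one sign. By (H1), $f_\infty(y)\ge0$.

Put $f_1=f+\frac\delta2(1+\|x\|^2)$, and denote homogenizations by hats. By (H1) and (H2), $\hat f_1$ is strictly positive on the compact set

$$\Omega=\{(x_0,x)\mid x_0^2+\|x\|^2=1,\ \hat g\ge0,\ \|Wx\|\le\Gamma x_0\}.$$

We distinguish four cases.

*Case (i): $g\le0$ on $E_1$.* On the cone $\|Wx\|\le x_0$ we have $\hat g\le0$. At its nonzero points with $\hat g=0$ we have $\hat f_1>0$. By compactness, $f_1-\lambda g\ge0$ on $E_1$ for a large constant $\lambda$. The classical S-lemma [22], applied with the strictly feasible constraint $p\ge0$, gives (16) with $\ell=1$.

In the other three cases, some point has $g>0$ and $p>0$. Hence $\hat p/\hat f_1$ attains a positive maximum $1/\mu$ on $\Omega$, at a point with $x_0>0$. Put $h=f_1-\mu p$. Then $h\ge0$ on $E_\Gamma\cap\{g\ge0\}$. Also, $h$ vanishes at a point $x^*$ with $g(x^*)\ge0$ and $\|Wx^*\|<1$.

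Use the coordinates $\xi=x-x^*$, and put $\varepsilon=1/(\Gamma-1)$. Then

$$h(0)=0,\qquad h(\xi)\ge0\ \text{ if }\ g(\xi)\ge0\ \text{ and }\ \varepsilon\|W\xi\|\le1. \tag{17}$$

Choose $\delta'>0$ such that $\delta'\|\xi\|^2\le\frac\delta2(1+\|x\|^2)$ everywhere. By Lemma 1, it suffices to find $\ell,\lambda$ as in the statement with

$$\ell\,(h+\delta'\|\xi\|^2)-\lambda g\in\mathcal Q_1. \tag{18}$$

*Case (ii): $g(x^*)>0$.* The function $h$ has an unconstrained local minimum with value zero. Hence $h\in\mathcal Q_0$, and we take $\ell=1$ and $\lambda=0$.

*Case (iii): $g(x^*)=0$ and $\nabla g(x^*)=0$.* Then $g$ is a quadratic form in $\xi$ that takes a positive value. Apply (17) along lines through the origin. The linear part of $h$ vanishes on the cone $\{g\ge0\}$. This cone has interior, so $h$ is a quadratic form, and it is nonnegative on that cone. The classical S-lemma gives (18) with $\ell=1$ and constant $\lambda$.

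*Case (iv): $g(x^*)=0$ and $\nabla g(x^*)\ne0$.* Write $g=z-q$, where $z\ne0$ is a linear form and $q$ is a quadratic form in $\xi$. The first- and second-order necessary conditions at $x^*$ give

$$h=\lambda_0g+Q_0,$$

where $\lambda_0\ge0$ and the quadratic form $Q_0$ is nonnegative on $\ker z$. Put $Q=Q_0+\delta'\|\xi\|^2$. If $Q$ is positive semidefinite, then (18) is immediate. Assume that it is not.

Take any $v$ with $z(v)=1$ and $Q(v)\le0$. Then $Q_0(v)<Q(v)\le0$. For $s\ne0$,

$$g(v/s)=\frac{s-q(v)}{s^2},\qquad h(v/s)=\frac{\lambda_0(s-q(v))+Q_0(v)}{s^2}.$$

By (17), every $s\ge q(v)$ with $\lambda_0(s-q(v))<-Q_0(v)$ satisfies $|s|\le\varepsilon\|Wv\|$. In particular, $\lambda_0>0$. Dividing $h$ and $\delta'$ by $\lambda_0$, we may assume that $\lambda_0=1$.

It follows that

$$[\,q(v),\ q(v)-Q_0(v)\,]\subseteq[-\varepsilon\|Wv\|,\ \varepsilon\|Wv\|].$$

This implies (5). Let $H,\varphi,\nu$ be given by Lemma 3, with $\nu=0$ if $g$ is concave. Substituting $Q=H-2z\varphi$ and $z=g+q$ gives the identity

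$$(1+\nu)(g+Q)=(1+\nu-2\varphi)g+(1+\nu)H-2\varphi(q+z\nu). \tag{19}$$

On $E_1$ we have $\|W\xi\|\le2$. Hence $|\nu|\le6\varepsilon$ and $|2\varphi|\le8\varepsilon$ there, and both multipliers in (19) are positive.

Apply Lemma 4 to $2\varphi$ and $q+z\nu$, with $\eta=56\varepsilon$. Since $(6000\cdot56\varepsilon)^2<1/8$, we obtain

$$2\varphi(q+z\nu)=H(\xi,G),\qquad H(G)\preceq\tfrac18\|W\xi\|^2H(\xi).$$

The last two terms of (19) therefore add up to

$$\big(\tfrac14+\nu\big)H(\xi)+H\big(\tfrac12\xi-G\big)+\Big(\tfrac18\|W\xi\|^2H(\xi)-H(G)\Big)+\tfrac18\big(4-\|W\xi\|^2\big)H(\xi).$$

The first summand lies in $\mathcal Q_1$ by Lemma 1. The next two lie in $\Sigma(U_1)$. The last lies in $\mathcal Q_1$, because

$$4-\|W\xi\|^2=2p+2(1-\|Wx^*\|^2)+\|Wx+Wx^*\|^2.$$

Dividing (19) by $1+6\varepsilon$ gives (18). If $\nu=0$, no division is needed and $\ell=1$. □

**Remark 1** For a pointwise statement, the dilation factor $120$ is enough. With $\varepsilon=1/119$, inequality (6) shows that the last two terms of (19) have sum at least $(1-118\varepsilon)H\ge0$ on $E_1$. Thus $\ell\,(f+\delta(1+\|x\|^2))\ge\lambda g$ on $E_1$.

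**Remark 2** No dilation factor works with constant multipliers. Let $n=1$, $g=2x-x^2$, $f=x-x^2$ and $W=\rho\ge1$. Then $f\ge0$ on $\{g\ge0\}\cap E_\rho=[0,1]$.

Consider the functional with $\Lambda(1)=1$, $\Lambda(x)=1/(2\rho^2)$ and $\Lambda(x^2)=1/\rho^2$. It is nonnegative on squares of affine functions and vanishes on $g$ and $p$. Nevertheless, $\Lambda(f)<0$.

The factor $\ell$ in (16) depends on $f$. We remove it by a geometric series.

**Corollary 1** *Let $\mathcal C=(\mathcal A,w,g)$ be a cell. Suppose that $f=X^TMX$ satisfies (H1) and (H2) on $\mathcal A$. Then, for $d\ge1$,*

$$M\bullet Y\ge-2^{-d}\|M\|\operatorname{tr}Y\qquad\text{for all }Y\in\mathcal R_d(\mathcal C).$$

*If $g$ is concave on $\mathcal A$, then $M\bullet Y\ge0$ for all $Y\in\mathcal R_1(\mathcal C)$.*

*Proof* Let $Y=\Lambda(XX^T)$, and let $f_\delta$ be the perturbed function in (16). In the concave case, (16) gives $\Lambda(f_\delta)\ge0$, and we let $\delta\to0$.

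In general, put $\zeta=1-\ell$. Both $\zeta$ and $\frac12-\zeta$ belong to $\mathcal T_1$. We have

$$f_\delta=\sum_{i=0}^{d-1}\zeta^i\,\ell f_\delta+\zeta^df_\delta.$$

By (16) and Lemma 1, the sum lies in $\mathcal Q_d+g\mathcal T_d$. Also, $f_\delta+\|M\|\|X\|^2\in\mathcal Q_0$, and

$$2^{-d}-\zeta^d=(\tfrac12-\zeta)\sum_{i=0}^{d-1}2^{i+1-d}\zeta^i\in\mathcal T_d.$$

Consequently,

$$\Lambda(f_\delta)\ge\Lambda(\zeta^df_\delta)\ge-\|M\|\Lambda(\zeta^d\|X\|^2)\ge-2^{-d}\|M\|\operatorname{tr}Y.$$

Let $\delta\to0$. □

A single cell already gives a guarantee for two ellipsoids, with no condition on their centers or shapes.

**Corollary 2** *Let $g$ be concave, put $\mathcal F_\rho=\{x\mid g(x)\ge0,\ \|Wx\|\le\rho\}$, and assume that $\mathcal F_1\ne\emptyset$. Let $\mathcal R=\mathcal R_1(\{x_0=1\},Wx,g)$. This cone is described by four linear matrix inequalities of order at most $(n+1)(k+1)$. For every quadratic objective, the value $v$ of (2) satisfies*

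$$\inf_{\mathcal F_\Gamma}f\ \le\ v\ \le\ \inf_{\mathcal F_1}f.$$

*Proof* The upper bound follows from (4). If $\inf_{\mathcal F_\Gamma}f$ is finite, apply Corollary 1 to $f-\inf_{\mathcal F_\Gamma}f$. Otherwise the lower bound is trivial. □

We now combine many cells. The next theorem places no condition on the signature of $g$ and needs no constraint qualification.

**Theorem 2** *Let $\mathcal F=\{x\in\mathbb R^n\mid g(x)\ge0,\ a_1(x)\ge0,\dots,a_m(x)\ge0\}$ be nonempty. Here $g$ is any quadratic function, and the linear parts of the $a_i$ have rank $r\ge1$.*

*For every integer $N\ge1$ there is an explicit cone $\mathcal R^N$, depending only on the constraints and $N$. It is described by at most $4(8\Gamma mr^2N)^r$ linear matrix inequalities, each of order at most $(n+1)(N+1)^r$. It has these properties:*

1. *If $x\in\mathcal F$ and all $a_i(x)\in I_N$, then $XX^T\in\mathcal R^N$.*
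2. *Every $Y\in\mathcal R^N$ satisfies $\operatorname{dist}(Y,\mathcal D^*_{\mathcal F})\le2^{-N}\operatorname{tr}Y$.*
3. *There is a universal polynomial $\pi$ for which the following holds. Suppose that the constraints and $f$ are rational, with encoding length at most $L$, and that the infimum $v^*$ in (1) is attained. If $N\ge\pi(L)$, then*

$$v^*-2^{2\pi(L)-N}\le\inf\{M\bullet Y\mid Y\in\mathcal R^N,\ Y_{11}=1,\ \operatorname{tr}Y\le2^{\pi(L)}\}\le v^*.$$

*Proof* Apply Lemma 2 on the affine space $\{x_0=1\}$. Define

$$\mathcal R^N=\sum_{(\mathcal A,w)}\mathcal R_N(\mathcal A,w,g),$$

where the sum runs over the resulting list. The size bound follows from (3). Property 1 follows from (4) and Lemma 2.

Let $M\in\mathcal D_{\mathcal F}$. On each cell, (H1) holds by property 1 of Lemma 2. To check (H2), let $y$ be a direction in $\mathcal A$ along which $w$ is constant, with $g_\infty(y)\ge0$. All the $a_i$ are constant along $y$. For any $\bar x\in\mathcal F$, the points $\bar x+\tau y$ therefore lie in $\mathcal F$ for all large $|\tau|$ of one sign. Thus $f_\infty(y)\ge0$.

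Corollary 1, summed over the cells, now gives

$$M\bullet Y\ge-2^{-N}\|M\|\operatorname{tr}Y\qquad(M\in\mathcal D_{\mathcal F},\ Y\in\mathcal R^N). \tag{20}$$

The distance from $Y$ to $\mathcal D^*_{\mathcal F}$ is the maximum of $-M\bullet Y$ over all $M\in\mathcal D_{\mathcal F}$ of Frobenius norm at most one. This proves property 2.

For property 3, take the small optimal solution $x$ given by Lemma 5. Let $e_1$ be the first unit vector of $\mathbb R^{n+1}$. For a suitable polynomial $\pi$, all $a_i(x)$ lie in $I_{\pi(L)}$, and both $\|X\|^2$ and $\|M-v^*e_1e_1^T\|$ are at most $2^{\pi(L)}$. Property 1 gives the upper bound. Inequality (20), applied to $M-v^*e_1e_1^T$, gives the lower bound. □

**Remark 3** There is also an outer version for real data. Suppose that all $a_i\le2^N-1$ on $\mathcal F$. Apply the theorem to

$$\mathcal F'=\{g\ge0,\ a_i+2^{-N}\ge0\text{ for all }i\}.$$

The resulting cone contains $XX^T$ for every $x\in\mathcal F$. Each of its elements $Y$ is within $2^{-N}\operatorname{tr}Y$ of $\mathcal D^*_{\mathcal F'}$.

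For a second-order cone constraint, a change of affine chart makes the quadratic constraint concave. The error term then disappears.

**Theorem 3** *Let*

$$\mathcal F=\{x\in\mathbb R^n\mid\|y(x)\|\le t(x),\ a_1(x)\ge0,\dots,a_m(x)\ge0\}$$

*be nonempty, where $y$ is an affine map and $t$ is an affine function. Suppose that the linear parts of the $a_i$ have rank $r$.*

*For every integer $N\ge1$ there is an explicit cone $\mathcal S^N\subseteq\mathcal D^*_{\mathcal F}$, depending only on the constraints and $N$. It is described by at most $8\big(8\Gamma(m+1)(r+1)^2N\big)^{r+1}$ linear matrix inequalities, each of order at most $(n+1)(r+2)$.*

*There is a universal polynomial $\pi$ such that the following statements hold whenever the constraints and $M$ are rational, with encoding length at most $L$, and $N\ge\pi(L)$:*

1. *If the infimum in (1) is attained, then (2) with $\mathcal R=\mathcal S^N$ attains exactly the same value.*
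2. *Whether or not that infimum is attained, $M\in\mathcal D_{\mathcal F}$ if and only if $M\in(\mathcal S^N)^*$.*

*Proof* Extend $y,t,a_i$ to linear functions of $X=(x_0,x)$. Put $a_0=x_0$, $g=t^2-\|y\|^2$, and

$$\mathcal K=\{X\mid\|y\|\le t,\ a_0\ge0,\dots,a_m\ge0\}.$$

Fix $\bar x\in\mathcal F$. If $X\in\mathcal K$ and $\tau>0$, then $X+\tau(1,\bar x)$ lies in the cone over $\mathcal F$. Hence every $M\in\mathcal D_{\mathcal F}$ is nonnegative on $\mathcal K$.

Apply Lemma 2 to $a_0,\dots,a_m$ on each of the affine spaces

$$\{t=1\},\qquad\{t=0,\ y=0,\ x_0=1\},$$

omitting a space if it does not meet $\mathcal K$. On either space, the rank is at most $r+1$. Let $\mathcal S^N$ be the sum of the cones $\mathcal R_1(\mathcal A,w,g)$ over both lists. It has the stated size.

On the first space, $g=1-\|y\|^2$ is concave. On the second, $g=0$. In every cell, a point with $g\ge0$ and $\|w\|\le\Gamma$ belongs to $\mathcal K$. A direction occurring in (H2) has $t=0$, $y=0$ and all $a_i=0$, so it also belongs to $\mathcal K$.

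Thus every $M\in\mathcal D_{\mathcal F}$ satisfies (H1) and (H2) on every cell. The concave case of Corollary 1 yields $\mathcal S^N\subseteq\mathcal D^*_{\mathcal F}$.

Now let $X\in\mathcal K$ have small coordinates and $x_0>0$. Divide it by $t(X)$ if $t(X)>0$, and by $x_0$ otherwise. The result is a small point of one of the two affine spaces. By Lemma 2 and (4),

$$XX^T\in\mathcal S^N\quad\text{for }N\ge\pi(L), \tag{21}$$

where $\pi$ is determined by the polynomial bounds implicit in smallness.

The set $\mathcal F$ is described by $g\ge0$ and linear inequalities, including $t\ge0$. If the optimum is attained, Lemma 5 therefore supplies a small optimal solution. Together with (21) and the inclusion $\mathcal S^N\subseteq\mathcal D^*_{\mathcal F}$, this proves statement 1.

One direction of statement 2 follows from the same inclusion. For the other, suppose that $M\notin\mathcal D_{\mathcal F}$. The minimum of $X^TMX$ over $\mathcal K\cap[-1,1]^{n+1}$ is negative. By Lemma 5, it is attained at a small point $X^*$. Lemma 5 with the zero objective also lets us choose $\bar x$ small.

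For a suitable $\tau=2^{-\mathrm{poly}(L)}$, the point $X=X^*+\tau(1,\bar x)$ is small, lies in $\mathcal K$, has $x_0>0$, and satisfies $X^TMX<0$. By (21), $M\notin(\mathcal S^N)^*$. □

**Remark 4** Some dependence on $L$ is unavoidable in Theorem 3. Take $\mathcal F=\mathbb R_+^4$, so that $\mathcal D_{\mathcal F}$ is the copositive cone of order five. Suppose that one semidefinitely representable cone satisfied statement 2 for all rational $M$. By density, its dual would equal $\mathcal D_{\mathcal F}$. Since duality preserves semidefinite representability, this contradicts [7].

**Remark 5** The cones $\mathcal S^N$ cannot have descriptions of size polynomial in $r$ as well. For $\mathcal F=[0,1]^n$, an affine section of $\mathcal S^N$ is the correlation polytope. Every semidefinite description of that polytope has size $2^{n^{\Omega(1)}}$ [18].

## 4 Concluding Remarks

A constant amount of room in one ellipsoidal constraint restores the S-lemma, provided that the multipliers may be affine. For linear constraints, this room is available on every cell of a dyadic covering. That is why the parallelism and non-crossing assumptions of [9, 11, 16] can be replaced by a bound on the rank, at the price of a dependence on the encoding length.

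The results have three limits.

- For a general indefinite constraint we obtain an exponentially small error, but not exactness.
- For two ellipsoids we obtain exactness up to a constant dilation. The exact representation question in [16] is therefore not settled here.
- The constants are far too large for direct computation. The best dilation factor in Theorem 1 remains to be determined.
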